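\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Std}{\mathcal{S}}
\newcommand{\cls}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\PSPACE}{\cls{PSPACE}}
\newcommand{\EXP}{\cls{EXP}}
\newcommand{\NEXP}{\cls{NEXP}}
\newcommand{\TOWER}{\cls{TOWER}}
\newcommand{\ERML}{\ensuremath{\mathrm{RML}^{\exists}(\G)}}
\newcommand{\tow}{\mathrm{tower}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\Same}{\mathit{Same}}
\newcommand{\Full}{\mathit{Full}}
\newcommand{\Coh}{\mathit{Coh}}
\newcommand{\Hit}{\mathit{Hit}}
\newcommand{\Ent}{\mathit{Ent}}
\newcommand{\Flip}{\mathit{Flip}}
\newcommand{\Fun}{\mathit{Fun}}
\newcommand{\al}{\alpha}
\newcommand{\ba}{{\bar\alpha}}

\title{Existential Refinement Modal Logic over S5:\\ an EXP/NEXP/TOWER Trichotomy}
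\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Achilleos and Lampis showed that existential refinement quantifiers can be added
to the modal logic {\sf K} without taking satisfiability out of \PSPACE. We show
that this does not extend to the logic of knowledge. Over S5 models with two
agents, each with its own existential refinement quantifier, satisfiability is
\TOWER-complete, although formulas contain no universal refinement quantifier and
negate only propositional variables. More generally, we classify the existential
fragment over S5 for every fixed non-empty family of non-empty groups of agents
that may be refined. It is \EXP-complete, \NEXP-complete or \TOWER-complete
according as zero, one, or at least two agents are missing from some group of
the family. In the last case model checking is also \TOWER-complete, provided
that every agent belongs to some group.
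\end{abstract}

\section{Introduction}

This paper asks how far one can extend the \PSPACE\ upper bound of Achilleos and
Lampis \cite{AL} for the existential fragment of Refinement Modal Logic (RML).
Their theorem concerns one agent and arbitrary Kripke models. We move to S5, where
every agent's accessibility relation is an equivalence, and determine the
complexity of the existential fragment for every choice of refinement quantifiers.
Our main result is that, already for two agents, it has no elementary decision
procedure.

RML \cite{DFP,BDFHP} was designed to reason about agents who receive information.
A refinement for a group $G$ of agents is a bisimulation from which the
\emph{forth} condition has been dropped for the members of $G$. These agents may
rule out possibilities, while the others keep all of theirs. The formula
$\exists_G\phi$ says that $\phi$ holds in some such refinement, and $\forall_G$ is
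its dual. To model knowledge, one restricts both the models and their refinements
to S5. Hales, French and Davies \cite{HFD} axiomatized the resulting multi-agent
logic and showed that it is decidable.

The known complexity results are mostly about arbitrary models. For one agent,
Bozzelli, van Ditmarsch and Pinchinat \cite{BDP} proved that satisfiability is
complete for alternating exponential time with polynomially many alternations,
and that RML is at least doubly exponentially more succinct than modal logic. With
fixed points the logic is non-elementary \cite{BDFHP}. The survey \cite{vD} records
the conjecture that full multi-agent RML is non-elementary as well. The lower
bounds just mentioned use both kinds of quantifiers, and the algorithm of
\cite{AL} suggests that existential quantifiers alone are cheap. For the
existential fragment over S5 we know of no earlier lower bound beyond those for
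the quantifier-free logic, which is \cls{NP}-complete for one agent and
\PSPACE-complete for several \cite{HM}.

We prove that over S5 the complexity is governed by a single number. Fix the
groups $G$ for which $\exists_G$ is allowed, and call an agent \emph{protected} if
it lies outside one of them. Existential satisfiability is \EXP-complete with no
protected agent, \NEXP-complete with one, and \TOWER-complete with two or more. For
two agents $a,b$, this gives \EXP\ for $\exists_{\{a,b\}}$ alone, \NEXP\ for
$\exists_{\{a\}}$ alone, and \TOWER\ for $\exists_{\{a\}}$ together with
$\exists_{\{b\}}$. For three agents, $\exists_{\{a\}}$ alone gives \TOWER. We also
show that the full logic over S5 is in \TOWER. Thus the S5 counterpart of the above
conjecture holds, and the existential fragment is already as hard as the full
logic under elementary reductions.

The reason is that, in S5, a refinement chosen at a state still sees the whole
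equivalence class of that state. If $a\notin G$, then $\Box_a\exists_G$ can visit
each state of an $a$-class, put a pebble on it, and continue with the entire class
available. The box therefore acts as a universal first-order quantifier. With two
protected agents we can make this quantifier range over objects of arbitrarily
high type. The use of nested encodings for non-elementary bounds goes back to
Stockmeyer \cite{Sto}, and Bednarczyk and Demri \cite{BD} apply it to modal logic
with alternating propositional quantifiers on trees. The difficulty here is that
every refinement is chosen by the party who wants the formula to be true. This
party may delete parts of an object, or duplicate it and treat the copies
differently, and we have no universal refinement quantifier with which to
challenge it.

Section \ref{sec:defs} fixes the definitions. Section \ref{sec:pebbles}
introduces pebbles and proves the two exponential lower bounds, and section
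\ref{sec:tower} proves the non-elementary one. The matching algorithms are in
section \ref{sec:alg}. Section \ref{sec:model} treats model checking.

\section{Preliminaries}\label{sec:defs}

Fix a finite non-empty set $A$ of agents. A \emph{model} is a triple
$\M=(W,(\sim_a)_{a\in A},V)$, where each $\sim_a$ is an equivalence relation on
$W$ and $V$ gives the set of propositional variables true at each state. Thus
\emph{all models in this paper are S5 models}. The classes of $\sim_a$ are called
$a$-classes.

Let $G\subseteq A$. Following \cite{BDFHP}, a relation $Z\subseteq W\times W'$ is
a \emph{$G$-refinement mapping} from $\M$ to $\M'$ if, whenever $sZs'$:
\begin{itemize}
\item (atoms) $V(s)=V'(s')$;
\item (back) for every $a\in A$ and $t'\sim_a s'$ there is $t\sim_a s$ with $tZt'$;
\item (forth) for every $a\notin G$ and $t\sim_a s$ there is $t'\sim_a s'$ with $tZt'$.
\end{itemize}
If $sZs'$, we call $(\M',s')$ a $G$-refinement of $(\M,s)$, and $s'$ a \emph{copy}
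of $s$. The $\emptyset$-refinement mappings are the bisimulations. Formulas are
given by
\[
\phi::=p\mid\neg p\mid\phi\land\phi\mid\phi\lor\phi\mid\Diamond_a\phi\mid
\Box_a\phi\mid\exists_G\phi\mid\forall_G\phi .
\]
The modalities have their usual meaning, and $\M,s\models\exists_G\phi$
(respectively $\forall_G\phi$) if $\phi$ holds in some (respectively every)
$G$-refinement of $(\M,s)$. We write $\top$ for $p\lor\neg p$. If $\psi$ is
quantifier-free, $\neg\psi$ stands for its negation in negation normal form.

Fix a non-empty family $\G$ of non-empty subsets of $A$. The fragment \ERML\ allows
only the quantifiers $\exists_G$ with $G\in\G$. The \emph{protected} agents are
those in $A\setminus\bigcap\G$.

A \emph{diamond formula} is one built from literals using only $\land$, $\lor$ and
the $\Diamond_a$. The following facts are immediate from the definitions.
\begin{itemize}
\item[(R1)] A composition of $G$-refinement mappings is a $G$-refinement mapping.
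Every bisimulation is one, so by induction all formulas are invariant under
bisimulation.
\item[(R2)] A diamond formula that holds at a copy of $s$ holds at $s$.
\item[(R3)] If $X\subseteq W$ is a union of $a$-classes for each $a\notin G$, then
deleting $X$ gives a $G$-refinement at every remaining state.
\end{itemize}

Let $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. The class \TOWER\ consists of the
problems decidable in time $\tow(f(n))$ for some elementary $f$. Hardness for it is
defined by elementary reductions, and a \TOWER-hard problem is not elementary
\cite{Sch}. For \EXP\ and \NEXP\ we use polynomial-time reductions.

\section{Pebbles}\label{sec:pebbles}

We begin with the weakest quantifier, $\exists_A$. It can discard all of a class
except the current state and one other state. This is enough to compare the two,
and hence to say that every state has a successor.

\begin{theorem}\label{thm:exp}
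If $A\in\G$, then satisfiability for \ERML\ is \EXP-hard, even when $|A|=1$.
\end{theorem}

\begin{proof}
Every language in \EXP\ is accepted by an alternating machine that uses polynomial
space and halts on all branches \cite{CKS}. We may assume that each non-halting
configuration has two successors, numbered $0$ and $1$. Given an input, encode
configurations by valuations of $p_1,\dots,p_m$. There are propositional formulas
of polynomial size $\mathit{init}$, $\mathit{rej}$, $\mathit{uni}$, $\mathit{exi}$
that recognize, among configurations, the initial, the halting and rejecting, the
universal and the existential ones, and formulas $\nu_{i,t}$ that give bit $t$ of
successor $i$. Take $a\in A$ and a new variable $q$, and let
\[
\sigma_i=\bigvee_{l\in\{q,\neg q\}}\exists_A\Big(l\land\Diamond_a\neg l\land
\bigwedge_{t=1}^m\big((\nu_{i,t}\land\Box_a(l\lor p_t))\lor
(\neg\nu_{i,t}\land\Box_a(l\lor\neg p_t))\big)\Big).
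\]
If $\sigma_i$ holds at a state that encodes a configuration, then the $\neg l$-state
in the refinement encodes its successor $i$. By back, that successor occurs in the
original $a$-class. The reduction outputs
\[
\mathit{init}\land\Box_a\big(\neg\mathit{rej}\land
(\neg\mathit{uni}\lor(\sigma_0\land\sigma_1))\land
(\neg\mathit{exi}\lor\sigma_0\lor\sigma_1)\big).
\]
Suppose this holds at $s$. By induction on the height of its computation tree,
every reachable configuration that occurs in the $a$-class of $s$ leads to
acceptance. Hence the input is accepted.

Conversely, suppose the input is accepted. Form one $a$-class that contains each
reachable configuration leading to acceptance twice, once with $q$ and once
without. Let the other relations be the identity. Each required $\sigma_i$ is
witnessed by keeping only the current state and the state for its successor $i$
that has the opposite value of $q$.
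\end{proof}

Now let $\al$ be an agent and $G$ a group with $\al\notin G$. A $G$-refinement must
keep a copy of every state in the current $\al$-class. Moreover, by (R2), a diamond
formula that is false at a state is false at all its copies. We can therefore use
the falsity of a diamond formula as a pebble that no later refinement can remove.
A later refinement may add unwanted pebbles, but we will always test \emph{all}
pebbled states, so this does not help it.

Consider first-order formulas built from atoms by $\land,\lor,\forall,\exists$, in
which no variable is bound twice or occurs both free and bound. Suppose each
first-order variable $x$ comes with a propositional variable $o_x$, its sort, and a
diamond formula $T_x$. Given translations $\theta^*$ of the atoms $\theta$, we let
$^*$ commute with $\land$ and $\lor$ and put
\begin{align*}
(\forall x\,\theta)^*&=\Box_\al\big(\neg o_x\lor\exists_G(\neg T_x\land\theta^*)\big),\\
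(\exists x\,\theta)^*&=\Diamond_\al\big(o_x\land\exists_G(\neg T_x\land\theta^*)\big).
\end{align*}

Let $C$ be an $\al$-class of $\M$. Let $x$ range over the states of $C$ that satisfy
$o_x$, and suppose that the atoms are interpreted as relations on these states. A
\emph{view} of an assignment $g$ is a pointed model $(\M',w')$ with a
$G$-refinement mapping from $\M$ to $\M'$ such that:
\begin{itemize}
\item $w'$ is a copy of a state of $C$;
\item for each $x$ in the domain of $g$, some copy of $g(x)$ in the $\al$-class of
$w'$ falsifies $T_x$.
\end{itemize}
By (R1), back, forth and (R2), we have the following.
\begin{itemize}
\item[(V)] If $(\M',w')$ is a view of $g$ and $u'\sim_\al w'$, then every
$G$-refinement of $(\M',u')$, with the composed mapping, is a view of $g$.
\end{itemize}
Call $\theta^*$ \emph{sound for $C$} if an assignment $g$ to the free variables of
$\theta$ satisfies $\theta$ whenever $\theta^*$ holds in some view of $g$.

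\begin{lemma}\label{lem:pebble}
If the translations of the atoms of $\theta$ are sound for $C$, then so is
$\theta^*$. In particular, if $\theta$ is a sentence and $\theta^*$ holds at a
state of $C$, then $\theta$ is true in $C$.
\end{lemma}

\begin{proof}
We use induction on $\theta$. The cases of $\land$ and $\lor$ are clear. Suppose
$(\forall x\,\theta)^*$ holds in a view $(\M',w')$ of $g$, and let $u\in C$ satisfy
$o_x$. By forth, $u$ has a copy $u'\sim_\al w'$. Hence some $G$-refinement
$(\M'',u'')$ of $(\M',u')$ satisfies $\neg T_x\land\theta^*$. It is a view of $g$ by
(V). Since $u''$ is a copy of $u$ that falsifies $T_x$, it is also a view of
$g[x\mapsto u]$, and so this assignment satisfies $\theta$. For $\exists x\,\theta$
the diamond provides $u'$, back provides $u$, and the rest is the same. The last
claim follows by using the identity mapping.
\end{proof}

\begin{theorem}\label{thm:nexp}
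If some agent is protected, then satisfiability for \ERML\ is \NEXP-hard.
\end{theorem}

\begin{proof}
Satisfiability of first-order sentences with only unary predicates and without
equality is \NEXP-hard \cite{Lew,BGG}. Let $\Theta$ be such a sentence in negation
normal form, and treat its literals as atoms. Choose $G\in\G$, $\al\notin G$ and
$c\in G$. Use one sort $o$, put $T_x=\Diamond_c m_x$ for a new variable $m_x$, and
translate a literal $l(x)$ as $\Box_\al(\neg o\lor T_x\lor l)$. This is sound, since
the pebbled copy of $g(x)$ must satisfy $l$. By lemma \ref{lem:pebble}, if
$o\land\Theta^*$ is satisfiable then so is $\Theta$.

Conversely, turn a model of $\Theta$ into an $\al$-class $C$ on which $o$ holds.
Let the $c$-class of $u\in C$ consist of $u$ and, for each $x$, a new state $u_x$
with valuation $\{m_x\}$. All other classes are singletons. For an assignment $g$,
let $\M_g$ be the result of deleting the states $g(x)_x$. By (R3), extending $g$
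gives a $G$-refinement. Induction on the subformula $\theta$ now shows that, if an
assignment $g$ to the variables quantified above $\theta$ satisfies $\theta$, then
$\theta^*$ holds throughout $C$ in $\M_g$.
\end{proof}

\section{A Non-Elementary Lower Bound}\label{sec:tower}

In this section $a$ and $b$ are distinct protected agents. The letter $\al$ ranges
over $\{a,b\}$, and $\ba$ is the other one of the two. Choose $G_\al\in\G$ with
$\al\notin G_\al$ and write $\exists^\al$ for $\exists_{G_\al}$. The groups $G_a$
and $G_b$ may coincide.

Let $D_0=\{*\}$ and let $D_{j+1}$ be the set of functions $D_j\to\{0,1\}$, so that
$|D_j|=\tow(j)$. A \emph{typed formula} is a first-order formula in which every
variable has a level, written in unary. Its atoms are $x(y)=\beta$, where
$\beta\in\{0,1\}$ and the level of $x$ is one more than that of $y$. Variables of
level $j$ range over $D_j$. Negation is unnecessary, because the atoms come in
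complementary pairs. Expressions such as $x(y)=x'(y)$ and $x(y)\ne x'(y)$ abbreviate
the obvious positive combinations of atoms.

It is known that deciding the truth of typed sentences is \TOWER-hard; see
\cite{Sta,CHHM} for this problem in slightly different syntax. For our syntax it can
be seen as follows. Non-emptiness of star-free expressions is \TOWER-hard, and an
expression $E$ of size $n$ that matches a word matches one of length at most
$\tow(n)$ (see \cite{Sto} and \cite[Section 3.2]{Ngu}). Equality and the
lexicographic order on $D_j$ are definable by induction on $j$. A word with set of
positions $D_{n+1}$ is given by one element of $D_{n+2}$ for each letter. By
induction on $E$, a typed formula says that the factor between two positions
matches $E$. The resulting sentence has at most exponential size.

\paragraph{Objects.}
We use propositional variables $o^\al_j$, $\mathsf{one}$ and $\mathsf{end}$, and one
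variable for each \emph{mark}. The marks are $\mathsf{flag}$, $\mathsf{skip}$ and the
first-order variables. For each $\al$ fix an enumeration $c_1,\dots,c_r$ of $A$ with
$c_1=\ba$. We abbreviate
\begin{gather*}
[\al,j]\psi=\Box_\al(\neg o^\al_j\lor\psi),\qquad
\langle\al,j\rangle\psi=\Diamond_\al(o^\al_j\land\psi),\qquad
B_1=\mathsf{one},\qquad B_0=\neg\mathsf{one},\\
T^\al_m=\Diamond_{c_1}(m\land\Diamond_{c_2}\cdots\Diamond_{c_r}\mathsf{end}),\qquad
F^\al=T^\al_{\mathsf{flag}},\qquad S^\al=T^\al_{\mathsf{skip}}.
\end{gather*}
The path described by $T^\al_m$ uses every agent, so either of our quantifiers will
be able to cut it.

The next definitions apply to an arbitrary model. An \emph{object of side $\al$ and
level $j$} is a triple $(u,\al,j)$ such that the state $u$ satisfies $o^\al_j$. We
usually denote it by $u$. Its \emph{bit} is the $\beta$ for which $u$ satisfies
$B_\beta$, and it is \emph{flagged} if $u$ satisfies $F^\al$. It is an
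\emph{$(\al,j)$-member} of each state $w\sim_\al u$. The \emph{entries} of an object
$(u,\al,j+1)$ are the $(\ba,j)$-members of $u$.

Every object of level $0$ \emph{supports} the value $*$. An object of level $j+1$
\emph{supports} $d\in D_{j+1}$ if, for each $e\in D_j$, it has an entry with bit
$d(e)$ that supports $e$. An object may support no value or several. Finally,
define the \emph{region} $R^\al_k(w)$ by $R^\al_{-1}(w)=\emptyset$ and
\[
R^\al_k(w)=\bigcup\big\{\{u\}\cup R^\ba_{j-1}(u)\ :\ j\le k,\
u\text{ is an $(\al,j)$-member of }w\big\}.
\]
It depends only on the $\al$-class of $w$. It is \emph{coherent} if each of its
objects supports at most one value.

\begin{lemma}\label{lem:objects}
\begin{enumerate}
\item Let $u$ be an object of level $j+1$. If each $e\in D_j$ is supported by an
entry of $u$, then $u$ supports a value. If $d$ is the only value that $u$ supports,
and an entry of $u$ with bit $\beta$ supports $e$, then $d(e)=\beta$.
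\item Under any refinement mapping, an object supports every value that one of its
copies supports. If $w'$ is a copy of $w$ and $R^\al_k(w)$ is coherent, then so is
$R^\al_k(w')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim of (1), choose an entry for each $e$ and read off its bit. For
the second, $u$ also supports the function obtained from $d$ by setting its value at
$e$ to $\beta$. For (2), supporting a given value is expressed by a diamond formula,
so (R2) applies. By back, each object of $R^\al_k(w')$ is a copy of an object of
$R^\al_k(w)$ with the same side and level.
\end{proof}

\paragraph{The formulas.}
To test $x(y)=\beta$ we flag $y$ and an entry of $x$ with bit $\beta$, and check that
all flagged objects of that level have the same value. This check is the formula
$\Same^\al_{k,\ell}$, where $\ell$ is the level and $k\ge\ell$ bounds the region. It
runs through the coordinates $e\in D_{\ell-1}$, using members of the current class
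as names for them. For each $e$ it flags entries with value $e$, verifies this by a
recursive call, and compares their bits.

The refinement chosen for $e$ may delete flagged objects deep in the region. Only
the members of the current class are sure to survive. We handle this by first
checking, separately below each member and with the quantifier that protects the
other agent, that the flagged objects there agree. After that, one surviving witness
below each member is enough.

We also need formulas $\Full$, saying that all values occur, and $\Coh$, saying that
a region is coherent. They use the sentences
\begin{align*}
\Flip_k&=\forall x\,\forall y\,\exists x'\,\Big(x(y)\ne x'(y)\land
\forall y'\big(x(y')=x'(y')\lor\forall z\ y(z)=y'(z)\big)\Big)&&(k\ge1),\\
\Fun_k&=\forall x\,\forall x'\,\big(\bit(x)=\bit(x')\lor
\exists y\ x(y)\ne x'(y)\big)&&(k\ge0).
\end{align*}
Here $x,x'$ have level $k$, the variables $y,y'$ have level $k-1$, and $z$ has level
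$k-2$. The second conjunct of $\Flip_1$ and the second disjunct of $\Fun_0$ are
omitted. The sentences $\Fun_k$ use additional atoms $\bit(x)=\beta$, and will be
interpreted over objects. We rename variables so that no two of these sentences
share one, and none shares one with the input sentence.

For a formula $\theta$ with these two kinds of atoms, $\theta^\al$ is the translation
of section \ref{sec:pebbles} for the agent $\al$ and the group $G_\al$, with
$T_x=T^\al_x$ and with $o_x=o^\al_j$ for $x$ of level $j$. Table \ref{tab:formulas}
gives the translations of atoms and all remaining formulas. The recursion is well
founded. At stage $\ell=0,1,\dots$ we define, for both sides, first $\Same_{k,\ell}$
by increasing $k$, then the translations of formulas whose variables have level at
most $\ell$, and then $\Full_\ell$. Only quantifier-free formulas are negated, so all
these formulas belong to \ERML.

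\begin{table}[ht]
\hrule
\begin{align*}
\Ent^\al_{\ell,\beta}&=\langle\ba,\ell-1\rangle(F^\ba\land B_\beta)\\
\Hit^\al_{\ell,\ell,\beta}&=F^\al\land\Ent^\al_{\ell,\beta},\qquad
\Hit^\al_{j,\ell,\beta}=\langle\ba,j-1\rangle\Hit^\ba_{j-1,\ell,\beta}\quad(j>\ell)\\[6pt]
(\bit(x)=\beta)^\al&=[\al,j](T^\al_x\lor B_\beta)\qquad(x\text{ of level }j)\\
(x(y)=\beta)^\al&=\exists^\al\big(\Same^\al_{i+1,i}\land[\al,i](T^\al_y\lor F^\al)\\
&\qquad\quad\land[\al,i+1](T^\al_x\lor\Ent^\al_{i+1,\beta})\big)
\qquad(y\text{ of level }i)\\[6pt]
\Same^\al_{k,0}&=\top,\qquad\Full^\al_0=\langle\al,0\rangle\top,\qquad\Coh^\al_0=\top\\[6pt]
\Same^\al_{k,\ell}&=\Full^\al_{\ell-1}\tag{S1}\\
&\quad\land[\al,\ell]\big(\neg F^\al\lor(\neg S^\al\land\Full^\ba_{\ell-1})\big)\tag{S2}\\
&\quad\land\textstyle\bigwedge_{\ell<j\le k}[\al,j]\Same^\ba_{j-1,\ell}\tag{S3}\\
&\quad\land[\al,\ell-1]\,\exists^\al\big(F^\al\land\Same^\al_{k,\ell-1}\land
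(H^\al_{k,\ell,0}\lor H^\al_{k,\ell,1})\big)\tag{S4}\\
H^\al_{k,\ell,\beta}&=[\al,\ell](S^\al\lor\Hit^\al_{\ell,\ell,\beta})\land
\textstyle\bigwedge_{\ell<j\le k}[\al,j]\Hit^\al_{j,\ell,\beta}\\[6pt]
\Full^\al_\ell&=\Full^\al_{\ell-1}\land\langle\al,\ell\rangle\top\land
[\al,\ell]\Full^\ba_{\ell-1}\land(\Flip_\ell)^\al\\
\Coh^\al_\ell&=\Coh^\al_{\ell-1}\land[\al,\ell]\big(\Coh^\ba_{\ell-1}\land
\Full^\ba_{\ell-1}\land(\Fun_{\ell-1})^\ba\big)
\end{align*}
\hrule
\caption{The formulas of the reduction. In this table $1\le\ell\le k$.}
\label{tab:formulas}
\end{table}

We first show that these formulas mean what they should in every model.

\begin{lemma}\label{lem:sound}
Let $0\le\ell\le k$ and suppose that $R^\al_k(w)$ is coherent.
\begin{itemize}
\item[(a)] If $w$ satisfies $\Same^\al_{k,\ell}$, then some $d\in D_\ell$ is supported
by all flagged objects of level $\ell$ in $R^\al_k(w)$.
\item[(b)] Suppose each $(\al,j)$-member of $w$ with $j\le\ell$ supports a value. Let
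$\theta$ be a sentence whose variables have level at most $\ell$. If $w$ satisfies
$\theta^\al$, then $\theta$ is true when variables of level $j$ range over the
$(\al,j)$-members of $w$ and the atoms refer to their values and bits.
\item[(c)] If $w$ satisfies $\Full^\al_\ell$, then for each $j\le\ell$ every
$(\al,j)$-member of $w$ supports a value, and every value in $D_j$ is supported by
such a member.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $\ell$, for all models and both sides at once. Within (a) we use
a second induction on $k$.

(a) The case $\ell=0$ is trivial, so let $\ell\ge1$. Call an $(\al,j)$-member $u$ of
$w$ \emph{relevant} if $\ell<j\le k$, or if $j=\ell$ and $u$ is flagged. Let $X_u$ be
the set of flagged objects of level $\ell$ in $\{u\}\cup R^\ba_{j-1}(u)$. Every
flagged object of level $\ell$ in $R^\al_k(w)$ lies in $X_u$ for some relevant $u$.
For each relevant $u$ there is a value $d_u$ supported by all of $X_u$. For $j=\ell$
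this follows from (S2), part (c) for $\ell-1$ and lemma \ref{lem:objects}(1). For
$j>\ell$ it follows from (S3) and the induction on $k$. It remains to show, for each
$e\in D_{\ell-1}$, that $d_u(e)$ does not depend on $u$.

By (S1) and (c), some $(\al,\ell-1)$-member $v$ of $w$ supports $e$. By (S4) there are
a $G_\al$-refinement $(\M',v')$ at $v$ and a bit $\beta$ such that $v'$ satisfies
\[
F^\al\land\Same^\al_{k,\ell-1}\land H^\al_{k,\ell,\beta}.
\]
The region $R^\al_k(v')$ is coherent by lemma \ref{lem:objects}(2). By (a) for
$\ell-1$, its flagged objects of level $\ell-1$ support a common value. One of these
objects is $v'$ itself. So $v$ supports the common value, which must therefore be $e$.

Let $u$ be relevant, of level $j$. By forth it has a copy $u'\sim_\al v'$. If $j=\ell$,
then $u$ falsifies $S^\al$ by (S2), and so does $u'$ by (R2). Hence in all cases $u'$
satisfies $\Hit^\al_{j,\ell,\beta}$. This gives objects
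$u'=u'_j,u'_{j-1},\dots,u'_{\ell-1}$, each an entry of the previous one, such that the
last two are flagged and the last has bit $\beta$. The last lies in $R^\al_k(v')$, so
it supports $e$. By back, these objects are copies of a sequence of successive
entries $u=u_j,\dots,u_{\ell-1}$. By (R2), $u_\ell$ is flagged, so it lies in $X_u$ and
supports $d_u$. Its entry $u_{\ell-1}$ has bit $\beta$ and supports $e$. Coherence and
lemma \ref{lem:objects}(1) give $d_u(e)=\beta$, as required.

(b) By lemma \ref{lem:pebble} it suffices to check that the atoms are translated
soundly for the $\al$-class of $w$. For $\bit(x)=\beta$, the pebbled copy of $g(x)$
has bit $\beta$, and hence so does $g(x)$.

Suppose $(x(y)=\beta)^\al$ holds in a view of $g$, where $y$ has level $i<\ell$. By (V),
the formula under its quantifier holds in a view $(\M',w')$ of $g$. The region
$R^\al_{i+1}(w')$ is coherent by lemma \ref{lem:objects}(2). By (a), its flagged
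objects of level $i$ support a common value $e$. The pebbled copy of $g(y)$ is
flagged, so $e$ is the value of $g(y)$. The pebbled copy of $g(x)$ has a flagged entry
with bit $\beta$, and this entry supports $e$. By back, $g(x)$ also has an entry with
bit $\beta$ that supports $e$. By lemma \ref{lem:objects}(1), the value of $g(x)$ maps
$e$ to $\beta$.

(c) The case $\ell=0$ is clear. For $\ell\ge1$, the first conjunct gives the claim for
$j<\ell$. By the third conjunct, (c) for $\ell-1$ and lemma \ref{lem:objects}(1), every
$(\al,\ell)$-member supports a value. Thus (b) applies, and $\Flip_\ell$ is true of the
members. Since all values of lower levels occur, it says that the set of values of
$(\al,\ell)$-members is closed under changing exactly one coordinate. This set is
non-empty by the second conjunct, so it is all of $D_\ell$.
\end{proof}

\begin{lemma}\label{lem:coh}
If $w$ satisfies $\Coh^\al_k$, then $R^\al_k(w)$ is coherent.
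\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. The region $R^\al_{k-1}(w)$ is
coherent by induction, and so is $R^\ba_{k-1}(u)$ for each $(\al,k)$-member $u$ of $w$.
It remains to consider $u$ itself. By lemma \ref{lem:sound}(c) and (b), $\Fun_{k-1}$ is
true of the members of $u$ of side $\ba$. So entries of $u$ that support the same value
have the same bit, and $u$ supports at most one value.
\end{proof}

\paragraph{The intended model.}
For $N\ge0$ we build a model $\Std_N$. A \emph{cell of side $\al$ and height $h$} is an
$\al$-class that contains, for each $j\le h$ and $d\in D_j$, one new state satisfying
$o^\al_j$. We call this state the object with value $d$. Start with a \emph{top} cell of
side $a$ and height $N$, whose objects have bit $0$. For each object $u$ created, of side
$\al$, level $j$ and value $d$, do the following.
\begin{itemize}
\item If $j\ge1$, make the $\ba$-class of $u$ a cell of side $\ba$ and height $j-1$. Its
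object of level $j-1$ with value $e$ has bit $d(e)$, and its objects of lower levels have
bit $0$.
\item For each mark $m$ in use, attach an \emph{$m$-tail} of new states
$u\sim_{c_1}t_1\sim_{c_2}\cdots\sim_{c_r}t_r$, using the enumeration of $A$ fixed for
$\al$. Here $t_1$ joins the $\ba$-class of $u$ and satisfies $m$, and $t_r$ satisfies
$\mathsf{end}$.
\end{itemize}
No other variables are true, and all classes not described are singletons.

To \emph{cut} a tail is to delete $t_i,\dots,t_r$ for some $i$. A \emph{pruning} is
obtained from $\Std_N$ by cutting some tails. In a pruning, an object of side $\al$
satisfies $T^\al_m$ exactly when its $m$-tail is intact. The set $\{t_i,\dots,t_r\}$ is a
union of $c$-classes for every agent $c\ne c_i$. Every agent occurs on every tail and
both groups are non-empty. So by (R3), either of $\exists^a$ and $\exists^b$ can cut any
chosen set of intact tails and leave everything else in place.

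We say that $d\in D_\ell$ is \emph{selected} in a region if its objects of level $\ell$
with value $d$ have an intact $\mathsf{flag}$-tail and a cut $\mathsf{skip}$-tail, and its
other objects of level $\ell$ have the reverse. Let $Y_\ell$ consist of $\mathsf{flag}$,
$\mathsf{skip}$ and the variables of $\Flip_1,\dots,\Flip_\ell$. In particular
$Y_{-1}=Y_0=\{\mathsf{flag},\mathsf{skip}\}$. An object is \emph{$Y$-intact} if its tails
for all marks in $Y$ are intact.

\begin{lemma}\label{lem:complete}
Let $0\le\ell\le k$, and let $C$ be a cell of side $\al$ and height at least $k$ in a
pruning. Write $R_j$ for $R^\al_j(w)$, where $w\in C$.
\begin{itemize}
\item[(a)] If some $d\in D_\ell$ is selected in $R_k$, and the objects of level less than
$\ell$ in $R_k$ are $Y_{\ell-1}$-intact, then $\Same^\al_{k,\ell}$ holds throughout $C$.
\item[(b)] Let the variables of $\theta$ have level at most $\ell$ and lie outside
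$Y_{\ell-1}$. Let $g$ assign objects of side $\al$ in $C$ to the free variables, respecting
levels, so that $\theta$ is true. Suppose that the objects of $R_\ell$ have intact tails
for $Y_{\ell-1}$ and for the bound variables of $\theta$. Suppose also that, for each free
$x$, the only object of side $\al$ in $C$ with a cut $x$-tail is $g(x)$. Then $\theta^\al$
holds throughout $C$.
\item[(c)] If the objects of $R_\ell$ are $Y_\ell$-intact, then $\Full^\al_\ell$ holds
throughout $C$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the same induction as in lemma \ref{lem:sound}. We only cut tails of objects in
$R_k$, and these tails contain no state of $C$.

(a) Let $\ell\ge1$. Part (c) for $\ell-1$ gives (S1). Applied in the cells of the members
of level $\ell$, it also gives (S2), because flagged objects of level $\ell$ have a cut
$\mathsf{skip}$-tail. The hypotheses of (a) pass to subregions, so the induction on $k$
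gives (S3).

For (S4), let $v$ be a member of level $\ell-1$, with value $e$. Use $\exists^\al$ to select
$e$ in $R_k$. This is possible because the relevant tails are intact, and it does not
affect tails of other levels. Now $v$ is flagged, and $\Same^\al_{k,\ell-1}$ holds by
induction. Put $\beta=d(e)$. Each object of $R_k$ of level $\ell$ with value $d$ is flagged,
and its entry with value $e$ is flagged and has bit $\beta$. From each member of level
$j$ with $\ell<j\le k$, a sequence of entries leads to such an object. Each member of level
$\ell$ either has value $d$ or satisfies $S^\al$. Hence $H^\al_{k,\ell,\beta}$ holds.

(b) We use induction on $\theta$. The cases of $\land$, $\lor$ and $\bit(x)=\beta$ are clear.
For a quantifier on $x$, let $u$ be an arbitrary member of the right level in the universal
case, and a witness in the existential case. At $u$, use $\exists^\al$ to cut the $x$-tail
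of $u$. The hypotheses then hold for the body and $g[x\mapsto u]$. For a true atom
$x(y)=\beta$ with $y$ of level $i<\ell$, use $\exists^\al$ to select the value of $g(y)$ in
$R_{i+1}$. Then $\Same^\al_{i+1,i}$ holds by (a), $g(y)$ is flagged, and $g(x)$ has a flagged
entry with bit $\beta$. The other members of levels $i$ and $i+1$ satisfy $T^\al_y$ and
$T^\al_x$ respectively.

(c) The case $\ell=0$ is clear. For $\ell\ge1$, the first three conjuncts hold by
construction and induction. The sentence $\Flip_\ell$ is true in $C$, and its variables lie
in $Y_\ell\setminus Y_{\ell-1}$. So (b) gives the last conjunct.
\end{proof}

\begin{theorem}\label{thm:tower}
If at least two agents are protected, then satisfiability for \ERML\ is \TOWER-hard.
\end{theorem}

\begin{proof}
Given a typed sentence $\Theta$ with greatest level $N$, let
\[
\phi_\Theta=\Coh^a_N\land\Full^a_N\land\Theta^a.
\]
Suppose $w$ satisfies $\phi_\Theta$. By lemmata \ref{lem:coh} and \ref{lem:sound}(c), for
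$j\le N$ each $(a,j)$-member of $w$ supports exactly one value, and all of $D_j$ occurs. By
lemma \ref{lem:sound}(b), $\Theta$ is true of these members. Its atoms refer only to values,
so $\Theta$ is true.

Conversely, let $\Theta$ be true. In $\Std_N$ all tails are intact, so lemma
\ref{lem:complete} gives $\Full^a_N\land\Theta^a$ in the top cell. In a cell of height at
least $k$, distinct members of level $k$ have distinct values, so $\Fun_k$ is true there.
Lemma \ref{lem:complete} and induction on $k$ now show that $\Coh^\al_k$ holds in each cell
of side $\al$ and height at least $k$. Thus $\phi_\Theta$ holds throughout the top cell.

There are $O(N^2)$ formulas $\Same$, $\Full$ and $\Coh$ with indices at most $N$. Each is
obtained by substituting earlier ones into a formula of size polynomial in $N$. Hence each
has size $2^{N^{O(1)}}$, and $\phi_\Theta$ can be written down in exponential time.
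\end{proof}

The construction also shows that existential quantifiers alone make the logic
non-elementarily more succinct than multi-agent S5.

\begin{corollary}
If at least two agents are protected, then for every $N\ge1$ there is a satisfiable formula
of \ERML, of size $2^{N^{O(1)}}$, all of whose models have at least $\tow(N)$ states. Every
quantifier-free formula equivalent to it over S5 has length at least $\tow(N-1)$.
\end{corollary}

\begin{proof}
Take $\Coh^a_N\land\Full^a_N$. In any of its models, each value in $D_N$ needs its own
member. A satisfiable quantifier-free formula of length $n$ has a model with at most $2^n$
states \cite{HM}.
\end{proof}

\section{Satisfiability Algorithms}\label{sec:alg}

We now show that all three lower bounds are tight. For the first two we use a semantic
version of the tableaux of \cite{AL}, in which one prefix names a model and another names a
state. We keep just one model for each occurrence of a quantifier, and then shrink these
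models.

Let $\phi$ be a formula of \ERML\ of length $n$. By subformulas we mean occurrences. The
\emph{layers} of $\phi$ are a root, whose body is $\phi$, and the subformulas
$\mu=\exists_G\psi$, whose body is $\psi$. The formulas \emph{of} a layer are the subformulas
of its body that are not in the scope of a quantifier of that body. The quantified ones among
them are its children.

A \emph{system} for $\phi$ has a model $\M_\mu$, possibly empty, for each layer $\mu$, with
valuations over the variables of $\phi$. Each state $w$ of $\M_\mu$ has a label $L(w)$, which
is a set of formulas of that layer. For each $\mu=\exists_G\psi$ with parent $\nu$ there is a
function $h$ from $\M_\mu$ to $\M_\nu$. We require:
\begin{itemize}
\item[(T1)] The literals in $L(w)$ are true at $w$. With a conjunction, $L(w)$ contains both
conjuncts; with a disjunction, one disjunct; and with $\Box_a\chi$, also $\chi$.
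\item[(T2)] If $w\sim_a v$, then $L(w)$ and $L(v)$ contain the same formulas beginning with
$\Box_a$ or $\Diamond_a$.
\item[(T3)] If $\Diamond_a\chi\in L(w)$, then $\chi\in L(v)$ for some $v\sim_a w$.
\item[(T4)] For $\mu=\exists_G\psi$, the pairs $(h(v),v)$ with $v$ in $\M_\mu$ form a
$G$-refinement mapping.
\item[(T5)] If $\mu=\exists_G\psi\in L(w)$, then $w=h(v)$ for some $v$ in $\M_\mu$ with
$\psi\in L(v)$.
\item[(T6)] Some label in the root model contains $\phi$.
\end{itemize}

\begin{lemma}\label{lem:system}
The formula $\phi$ is satisfiable if and only if it has a system.
\end{lemma}

\begin{proof}
In a system, every formula in $L(w)$ is true at $w$, by induction on the formula.

Conversely, start with a model of $\phi$ at the root. We label every state with the formulas
of its layer that are true there. Suppose $\M_\nu$ has been built and $\mu=\exists_G\psi$ is a
child of $\nu$. For each $w$ satisfying $\mu$, choose a $G$-refinement $(\M',w')$ satisfying
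$\psi$, with mapping $Z$. Regard $Z$ as a model, in which two pairs are $a$-related if both
components are. By back, the second projection is a bisimulation, so $(w,w')$ satisfies
$\psi$. By forth, the first projection satisfies (T4). Let $\M_\mu$ be the disjoint union of
these models and let $h$ be the first projection. When all layers have been built, erase the
variables that do not occur in $\phi$.
\end{proof}

The \emph{history} of a state $w$ in a system consists of its layer, its valuation, and the
labels $L(w),L(h(w)),\dots$ up to the root. Different layers have disjoint sets of formulas,
so there are at most $Q=(n+1)4^n$ histories. We write $\eta^\uparrow$ for the history of the
parent layer obtained by dropping the first label of $\eta$. For histories of the same layer,
$\eta\approx_a\eta'$ means that they contain the same formulas beginning with $\Box_a$ or
$\Diamond_a$. By back, $h$ preserves $\sim_a$. So (T2) implies that $a$-related states have
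$\approx_a$-related histories.

\begin{theorem}\label{thm:upper}
Satisfiability for \ERML\ is in \EXP\ if no agent is protected, and in \NEXP\ if exactly one
agent is protected.
\end{theorem}

\begin{proof}
If no agent is protected, then $\G=\{A\}$ and (T4) has no forth condition. Given a system, take
its histories as states, with their first labels as labels, the relations $\approx_a$, and the
functions $\eta\mapsto\eta^\uparrow$. This is again a system. We can search for a system of this
form by elimination, in the style of Pratt \cite{Pra}. Begin with all histories whose labels
satisfy (T1). Repeatedly delete a history $\eta$ if it is not of the root layer and
$\eta^\uparrow$ is absent, or if it lacks a witness for (T3) or (T5). The remaining set
satisfies (T1)--(T5) and contains every system of this form. Accept if it satisfies (T6). This
takes time $2^{O(n)}$.

Now let $b$ be the only protected agent, so that $\G\subseteq\{A,A\setminus\{b\}\}$. We show
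that any system can be replaced by one of size $2^{O(n^2)}$, which can be guessed and checked.
For a $b$-class $C$ outside the root model, let $C^\uparrow$ be the $b$-class that contains
$h(C)$. Choose $b$-classes in three steps.
\begin{enumerate}
\item For each history that occurs in the system, choose a class in which it occurs.
\item Close the chosen family under $C\mapsto C^\uparrow$.
\item Go through the layers from the root down. For each chosen class $C$, each history $\eta$
occurring in $C$, and each quantified formula $\mu$ in the first label of $\eta$, take $w\in C$
with history $\eta$. Choose the class $D$ of a witness for (T5) at $w$ and $\mu$.
\end{enumerate}
In step 3 we have $D^\uparrow=C$, so the family stays closed. The first two steps choose at most
$(n+1)Q$ classes. In the third, each class causes at most $nQ$ choices one layer further down.
So at most $(n+1)Q(nQ+1)^n=2^{O(n^2)}$ classes are chosen.

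The states of the new system are the pairs $(C,\eta)$ such that $C$ is chosen and $\eta$ occurs
in $C$. The layer, valuation and label are read from $\eta$. Two pairs are $b$-related if they
have the same $C$. For $a\ne b$, they are $a$-related if their histories are $\approx_a$-related.
Put $h(C,\eta)=(C^\uparrow,\eta^\uparrow)$.

Conditions (T1) and (T2) are inherited. Condition (T3) holds for $b$ because we keep all
histories of a chosen class, and for the other agents by step 1. Steps 3 and 1 give (T5) and
(T6). The new $h$ preserves valuations and all relations, which gives atoms and back. Forth is
required only for $b$, and only when $G=A\setminus\{b\}$. In that case $h(C)=C^\uparrow$ in the
old system, so every history occurring in $C^\uparrow$ is $\eta^\uparrow$ for some $\eta$
occurring in $C$. This proves (T4).
\end{proof}

\paragraph{The full logic.}
For the remaining bound we eliminate quantifiers. That this is possible over S5 was shown in
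\cite{HFD}. We include a proof that makes the cost explicit, using the bounded bisimulation
technique familiar from uniform interpolation \cite{Vis,FLD}.

Fix the set $P$ of variables of the input formula. For states $s$ of $\M$ and $t$ of $\N$, write
$s\succeq^0_G t$ if they agree on $P$. Write $s\succeq^{i+1}_G t$ if, in addition, back holds for
all agents and forth holds for the agents outside $G$, with $\succeq^i_G$ relating the
successors. Thus $\succeq^i_\emptyset$ is $i$-bisimilarity over $P$. It preserves quantifier-free
formulas over $P$ of modal depth at most $i$.

\begin{lemma}\label{lem:amalgam}
If $s\succeq^d_G t$, then $(\M,s)$ has a $G$-refinement that is $d$-bisimilar to $(\N,t)$
over $P$.
\end{lemma}

\begin{proof}
We build a tree of tagged nodes. A tag is either a triple $(u,v,i)$ with $u\succeq^i_G v$, or just
a state $u$ of $\M$. In both cases the node has the valuation of $u$, and we call $u$ its first
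component. The root has tag $(s,t,d)$. Each node receives new $a$-children for each agent $a$,
unless it is itself an $a$-child. The node and its $a$-children form an $a$-class. If its tag is
$(u,v,i)$ with $i>0$, there is one $a$-child for each tag $(u',v',i-1)$ with $u'\sim_a u$ and
$v'\sim_a v$. Otherwise there is one $a$-child with tag $u'$ for each $u'\sim_a u$.

The first components of an $a$-class lie in one $a$-class of $\M$, and they exhaust it if
$a\notin G$. So we have built a $G$-refinement of $(\M,s)$.

We show by induction on $j$ that a node with tag $(u,v,i)$ and $i\ge j$ is $j$-bisimilar to $v$.
They agree on $P$. Let $j\ge1$ and $a\in A$. The $a$-class of the node was created by the node or
by its parent, and in either case the creator has a third component of at least $j$. So all tags
in the class are triples with third component at least $j-1$. By back, their second components
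are exactly the states in the $a$-class of $v$. The claim follows from the induction hypothesis.
\end{proof}

\begin{theorem}\label{thm:full}
Over S5, satisfiability and model checking for the full language, with all $\exists_G$ and
$\forall_G$, are in \TOWER.
\end{theorem}

\begin{proof}
Let the input have length $n$. A $0$-type is a subset of $P$. An $(i+1)$-type is a subset of $P$
together with a set of $i$-types for each agent. The total number $\tau$ of $d$-types with $d\le n$
is at most $\tow(O(n))$. Each $d$-type is defined by a quantifier-free formula of depth $d$.
Whether it is realized in an S5 model can be decided in space polynomial in the size of that
formula \cite{HM}. The relation $\succeq^d_G$, and the truth of quantifier-free formulas of depth
at most $d$, depend only on $d$-types and are computed from them by recursion on $d$.

Let $\psi$ be quantifier-free, of depth $d$. By lemma \ref{lem:amalgam}, $\exists_G\psi$ holds at
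$s$ if and only if $s\succeq^d_G t$ for some state $t$ of some model that satisfies $\psi$. So we
can replace $\exists_G\psi$ by a disjunction of formulas defining distinct $d$-types, and
$\forall_G\psi$ is handled by duality. The modal depth does not increase. The size of the
replacement is bounded by a fixed elementary function of $\tau$, whatever the size of $\psi$. We
eliminate the at most $n$ quantifiers from the inside out and solve the resulting quantifier-free
problem. The total time is elementary in $\tau+n$, and hence at most $\tow(O(n))$.
\end{proof}

Theorems \ref{thm:exp}--\ref{thm:full} together give the classification.

\begin{theorem}\label{thm:main}
Fix a finite set $A$ of agents and a non-empty family $\G$ of non-empty subsets of $A$. Over S5,
satisfiability for \ERML\ is
\begin{itemize}
\item \EXP-complete if $|A\setminus\bigcap\G|=0$;
\item \NEXP-complete if $|A\setminus\bigcap\G|=1$;
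\item \TOWER-complete if $|A\setminus\bigcap\G|\ge2$.
\end{itemize}
\end{theorem}

\section{Model Checking}\label{sec:model}

Achilleos and Lampis also show that existential model checking over {\sf K} is \PSPACE-complete.
Their lower bound reduces satisfiability to model checking, using a model of which every relevant
model is a refinement. The same idea transfers our lower bound, as long as every agent can be
refined. This includes the usual language, which has a quantifier $\exists_{\{a\}}$ for each of at
least two agents.

\begin{theorem}
If at least two agents are protected and $\bigcup\G=A$, then model checking for \ERML\ over S5 is
\TOWER-complete.
\end{theorem}

\begin{proof}
The upper bound is theorem \ref{thm:full}. For the lower bound, let $\Theta$, $\phi_\Theta$ and
$\Std_N$ be as in theorem \ref{thm:tower}. Let $\mathcal U$ have one state for each set of at most
two of the propositional variables used in $\Std_N$, with that set as its valuation, and let all its
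relations be total. It has polynomial size and includes every valuation of $\Std_N$. Let $u$ be its
state with valuation $\{o^a_0\}$, and let $\G=\{G_1,\dots,G_t\}$. We claim that $\Theta$ is true if
and only if
\[
\mathcal U,u\models\exists_{G_1}\cdots\exists_{G_t}\phi_\Theta .
\]
If this holds, then $\phi_\Theta$ is satisfiable, so $\Theta$ is true.

Conversely, let $\Theta$ be true and let $w$ be the object of level $0$ in the top cell of $\Std_N$.
Let $\N_i$ be the disjoint union of $\Std_N$ and $\mathcal U$, with the relations of the agents
outside $G_1\cup\dots\cup G_i$ made total. Equality of valuations is a bisimulation between
$(\mathcal U,u)$ and $(\N_0,w)$. The identity is a $G_i$-refinement mapping from $\N_{i-1}$ to
$\N_i$. Since $\bigcup\G=A$, the model $\N_t$ is the plain disjoint union. So $(\N_t,w)$ is
bisimilar to $(\Std_N,w)$ and satisfies $\phi_\Theta$.
\end{proof}

\end{document}
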